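# How Accurately Can Traces of a High-Dimensional Correlation Matrix Be Estimated in the Presence of Mean-Shift Outliers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Control limits for high-dimensional processes depend on $\operatorname{tr}(\rho^2)$ and $\operatorname{tr}(\rho^3)$, where $\rho$ is the in-control correlation matrix. These traces must be estimated from a small Phase I sample that may contain outliers. We consider $m$ normal observations of dimension $p$ whose correlation matrix has bounded eigenvalues. Each observation independently receives a mean shift with probability at most $r\le1/2$, and the shifts lie in an unknown subspace of dimension at most $d$. For each fixed $\gamma>0$ and $p^\gamma\le m\le p^{1-\gamma}$, we determine the minimax error of estimating $p^{-1}\operatorname{tr}(\rho^k)$, for every fixed $k\ge2$ and all $r$ and $d$, to within a factor of order $p^\gamma$. In particular, up to arbitrarily small powers of $p$, consistent estimation for $k=3$ takes
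$$p^{1/3}+\min\{r\,d^{2/3}p^{1/3},\ r^2p^{1/2}\}$$
observations. At a fixed contamination rate and with unrestricted shifts, the exponent $1/2$ in the sample size assumption of Ebadi, Chenouri and Steiner therefore cannot be lowered by any estimator. The lower bound uses only shifts that their chart signals asymptotically at its false alarm rate.

## 1 Introduction

When a process has more quality characteristics than Phase I observations, the sample covariance matrix cannot be inverted. Srivastava and Du (2008) and Ro et al. (2015) worked instead with a Mahalanobis distance that uses only the variances. Its in-control variance is $2\operatorname{tr}(\rho^2)$. Ebadi et al. (2021) improved the resulting control limit with a Cornish–Fisher term, which brings in $\operatorname{tr}(\rho^3)$.

Ebadi et al. state a consistency theorem for their estimator of $p^{-1}\operatorname{tr}(\rho^3)$ under their Assumption 3, which requires $m\gtrsim p^\zeta$ with $\zeta>1/2$. The theorem concerns uncontaminated data, and the variance calculation behind it needs only $\zeta>1/3$. For data containing observations with a shifted mean, they propose a reweighted estimator and study it by simulation. This leaves open how far the sample size can be reduced when such outliers are present.

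Without outliers, Kong and Valiant (2017) showed that a sample of order $p^{1-2/k}$ suffices to estimate the $k$th spectral moment of a covariance matrix to fixed accuracy. Related impossibility results were obtained by Bubeck and Ganguly (2018) for Wishart matrices, and by Li and Woodruff (2016) and Yang (2026) for sketching Schatten norms.

With arbitrary outliers, Chen et al. (2018) found minimax rates for estimating the whole covariance matrix. Diakonikolas and Kane (2021) showed that contamination raises the cost of covariance testing in Frobenius norm from order $p$ to order $p^2$. Canonne et al. (2023) determined how the cost of testing a mean, with known covariance, depends on a vanishing contamination rate.

Mean shifts are a much milder form of contamination. Kotekal and Gao (2025) and Diakonikolas et al. (2025, 2026) showed that they permit consistent estimation of location, and Li et al. (2026) studied their effect on principal components. To our knowledge, neither a lower bound that reflects the outliers nor a matching estimator was available for spectral moments in this model.

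This paper supplies both. Outliers with a single shift direction, as in the simulations of Ebadi et al., cost no power of $p$. Small shifts in many directions do, and we find the exponent as a function of the contamination rate and the number of directions.

Section 2 gives the lower bound and an estimator that attains it. Section 3 derives the required sample sizes and their meaning for the control chart, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Lower Bound and Proposed Method

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

### 2.1 Outlier model and lower bound

The Phase I observations are
$$X_i=\mu+\delta_i+Z_i,\qquad Z_i\sim N_p(0,\Sigma),\qquad i=1,\dots,m.$$
Here $\Sigma=D^{1/2}\rho D^{1/2}$, and $D$ is the diagonal matrix of the positive in-control variances. The vectors $\delta_1,\dots,\delta_m,Z_1,\dots,Z_m$ are independent.

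**Assumption 1.** $\|\rho\|\le K$ for a fixed $K>1$.

**Assumption 2.** The shifts $\delta_i$ have a common distribution. It is supported on a linear subspace of dimension at most $d$, and $\Pr(\delta_i\ne0)\le r$, where $1\le d\le p$ and $0\le r\le1/2$.

The parameters $\mu$, $D$ and $\rho$, the shift distribution and its subspace are all unknown. The sizes of the shifts are unrestricted, and $d=p$ leaves their directions unrestricted too. One may think of $d$ as the number of linearly independent assignable causes. Assumption 1 is stronger than the growth conditions that Ebadi et al. place on the eigenvalues.

Let $\mathcal M(r,d)$ be the set of these models, and let $\theta_k=p^{-1}\operatorname{tr}(\rho^k)$. Define
$$s=rm,\qquad n=\min\{d,\sqrt s\},\qquad \nu=\sqrt{rp/m},$$
$$\psi_k=\frac1p\left[\Big(\frac pm\Big)^{k/2}+n\,(\nu+\nu^k)\right].\tag{1}$$

**Theorem 1.** *Fix an integer $k\ge2$, $K>1$ and $\gamma\in(0,1/2)$. There are $c>0$ and $p_0$ such that, for all $p\ge p_0$, $m\le p^{1-\gamma}$, $r\le 1/2$ and $1\le d\le p$, every estimator $\hat\theta$ satisfies*
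$$\sup_{\mathcal M(r,d)}\Pr\Big(|\hat\theta-\theta_k|\ge c\min\{1,p^{-\gamma}\psi_k\}\Big)\ge\frac13 .$$
*This remains true if $\mu=0$ is known and the shifts, when present, are required to satisfy*
$$\mathrm E\big(\delta'D^{-1}\delta\mid\delta\ne0\big)\le p^{1/2-\gamma/(k+2)}.\tag{2}$$

Theorem 1 is proved in Appendix A. The first term of (1) is the familiar sampling error for uncontaminated data. The new term is the second, and it can be read as follows.

A direction in which the outliers have extra variance below $\sqrt{p/s}$ cannot be located. There can be about $n$ such directions before the squared length of a shift reaches the chart's detection limit $\sqrt p$. Together they add $n$ spikes of size $\nu$ to the covariance matrix of the data. The main work is to show that their contribution cannot be distinguished from a change in $\rho$, even though it can greatly exceed the sampling error.

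### 2.2 Robust parameter estimation

Deleting observations by a rule fitted to those same observations can bias the estimate. We therefore learn each rejection rule on one batch and apply it only to later batches, as Canonne et al. (2023) do for mean testing. The idea of reducing the number of problematic directions in rounds also appears in Diakonikolas et al. (2025). The final statistic is a split-sample form of the cycle statistic of Kong and Valiant (2017).

**Algorithm 1: Trace estimation with batchwise rejection rules**

*Step 1.* Choose $\eta>0$ and replace $r$ by $\max\{r,1/m\}$. Set
$$L=\log p,\qquad T=\lfloor2/\eta\rfloor+1,\qquad \bar s=\lceil sL\rceil,\qquad h_t=p^\eta L^{2t}\sqrt{sp}.$$
Divide the differences $(X_{2i-1}-X_{2i})/\sqrt2$ into $T+k+3$ batches of the largest possible common size $q$.

*Step 2.* In the first batch, find the $1/8$ sample quantile of the absolute values of each variable. Divide that variable by this number in all later batches.

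*Step 3.* Let $\hat\tau$ be the $1/8$ sample quantile of the squared norms in the second batch. A vector $y$ passes the *norm test* if $\|y\|^2\le\hat\tau+5L\sqrt p$.

*Step 4.* For $t=1,\dots,T$, take a new batch $y_1,\dots,y_q$. Let $w_i=1$ if $y_i$ passes all tests defined so far, and $w_i=0$ otherwise. Let $Y$ have rows $w_iy_i'$, and put $G=YY'-\hat\tau\operatorname{diag}(w_i)$. Find a matrix $\hat B\succeq0$ with at most $\bar s$ nonzero rows such that
$$|v'(G-\hat B)v|\le\tfrac12v'\hat Bv+h_0\tag{3}$$
for all unit vectors $v$ with at most $2\bar s$ nonzero entries. Let $P$ project onto the eigenvectors of $\hat B$ with eigenvalues above $Lh_{t-1}$, and let $Q_t$ project onto the column space of $Y'P$. Add the *projection test* $\|Q_ty\|^2\le L^2\operatorname{rank}Q_t$.

*Step 5.* In each of the remaining $k+1$ batches, average $yy'$ over the first $\lfloor q/8\rfloor$ vectors that pass all tests. Call the averages $S_0,\dots,S_k$.

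*Step 6.* Truncate the diagonal entries of $S_0$ to $[1/2,128]$, and let $V$ be the diagonal matrix of their reciprocals. Return
$$\hat\theta_k=p^{-1}\operatorname{tr}(VS_1VS_2\cdots VS_k).$$
If any step cannot be carried out, return 1.

**Theorem 2.** *Fix an integer $k\ge2$, $K>1$ and $\gamma\in(0,1/2)$, and run Algorithm 1 with $\eta=\gamma/(3k)$. As $p\to\infty$,*
$$\sup_{\mathcal M(r,d)}\Pr\big(|\hat\theta_k-\theta_k|>p^\gamma\psi_k\big)\longrightarrow0,$$
*uniformly over $p^\gamma\le m\le p$, $r\le 1/2$ and $1\le d\le p$.*

Theorem 2 is proved in Appendix B. The algorithm uses the bound $r$, but it needs neither $d$ nor $K$. If $r\ge1/\log p$, the support restrictions in Step 4 are vacuous. One can then take $\hat B$ to be the positive part of $G$, and the algorithm runs in polynomial time. For smaller $r$, Step 4 involves a search over supports.

## 3 Performance evaluation

Since $\theta_k$ is bounded, the two theorems identify the minimax error as $\min\{1,\psi_k\}$, up to a factor of order $p^\gamma$, when $p^\gamma\le m\le p^{1-\gamma}$. For the two traces used by the chart and for unrestricted shifts,
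$$\psi_2=\frac1m+\frac r{\sqrt p}+\frac{r^{3/2}}{\sqrt m},\qquad
\psi_3=\frac{\sqrt p}{m^{3/2}}+\frac r{\sqrt p}+\frac{r^2\sqrt p}{m}.$$

**Corollary 1.** *Let $m=\lfloor p^\zeta\rfloor$, $r=p^{-\beta}/2$ and $d=\lfloor p^\omega\rfloor$, where $0<\zeta<1$, $\beta\ge0$ and $0\le\omega\le1$. Put*
$$\zeta_k=\max\left\{1-\frac2k,\ \min\Big\{1-\frac{2(1-\omega)}k-\beta,\ \frac{k-2-(k+1)\beta}{k-1}\Big\}\right\}.$$
*An estimator of $\theta_k$ that is uniformly consistent over $\mathcal M(r,d)$ exists if $\zeta>\zeta_k$. None exists if $\zeta<\zeta_k$.*

**Proof.** We always have $n\nu/p\le p^{-1/2}$. Comparing exponents in the other terms of (1) shows that $\psi_k$ has the order of a negative power of $p$ if $\zeta>\zeta_k$, and of a positive power if $\zeta<\zeta_k$. Apply the theorems with $\gamma$ small enough. ∎

The factor $1/2$ in $r$ can be replaced by any smaller positive constant. Table 1 lists some cases for $k=3$.

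**Table 1.** Critical sample size for consistent estimation of $p^{-1}\operatorname{tr}(\rho^3)$, up to arbitrarily small powers of $p$.

| Contamination rate $r$ | Shift dimension $d$ | Critical $m$ |
|---|---|---|
| fixed and positive | bounded | $p^{1/3}$ |
| fixed and positive | $p^{1/8}$ | $p^{5/12}$ |
| fixed and positive | at least $p^{1/4}$ | $p^{1/2}$ |
| $p^{-1/24}$ | $p$ | $p^{5/12}$ |
| at most $p^{-1/12}$ | any | $p^{1/3}$ |

The Cornish–Fisher term in the control limit of Ebadi et al. is
$$\frac{4\theta_3\,(z_\alpha^2-1)}{3\,(2\theta_2)^{3/2}\sqrt p},$$
where $z_\alpha>1$ is the upper $\alpha$ normal quantile. Since $\zeta_2=0$, this term can be estimated with vanishing relative error, in the setting of Corollary 1, exactly when $\theta_3$ can be estimated consistently. At a fixed contamination rate and with unrestricted shifts, this is possible for $\zeta>1/2$ and impossible for $\zeta<1/2$. The term is of order $p^{-1/2}$, so this conclusion does not affect the first-order normal limit.

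The chart itself cannot screen out the outliers responsible. Under (2), a shift changes the known-parameter statistic
$$\frac{(X_i-\mu)'D^{-1}(X_i-\mu)-p}{\sqrt{2\operatorname{tr}(\rho^2)}}$$
by $o_P(1)$. Each outlier is therefore signalled with probability tending to $\alpha$.

## 4 Conclusion

For normal processes with bounded correlation eigenvalues and independent mean shifts, we have found the exponent of the minimax error for each trace $\operatorname{tr}(\rho^k)$ when $m$ is a power of $p$ between 0 and 1. The sample size exponent for $\operatorname{tr}(\rho^3)$ ranges from $1/3$ to $1/2$, depending on the rate and the variety of the outliers.

The bounds do not determine factors smaller than every power of $p$. Algorithm 1 is designed to establish attainability, and its thresholds have not been tuned for practical sample sizes. We do not know whether its accuracy can be attained in polynomial time when $r$ decreases as a power of $p$.

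## Appendix A

In both appendices, $p$ is large and the constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $k$, $K$ and $\gamma$. Symbols introduced in an appendix are local to it. If $e=\operatorname{diag}(e_j)$ and $\Gamma$ have bounded operator norms, multiplying out gives
$$\operatorname{tr}\{(I+e)\Gamma\}^k=\operatorname{tr}\Gamma^k+k\sum_je_j(\Gamma^k)_{jj}+O(\|e\|_F^2).\tag{4}$$

This appendix proves Theorem 1. We construct a path of priors along which $\theta_k$ changes while the distribution of the data hardly changes. Paths of randomly rotated spectra with matched moments are also used by Yang (2026). Here the shift distribution must move too, and it must match many quantities besides spectral moments.

### A.1 The family of models

Put $\eta=\gamma/(k+2)$, $R=\lceil2/\eta\rceil$ and $n_0=\lfloor p/(3R)\rfloor$. Note that $R>k$.

*Case 1:* $n(\nu+\nu^k)\le2p^\eta(p/m)^{k/2}$. We use no outliers. Set $N=0$, $\ell=k$ and $\sigma=\min\{1,p^{-\eta}(p/m)^{k/2}/n_0\}$. All terms below that involve shifts are omitted.

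*Case 2:* the opposite inequality holds. Since $\nu+\nu^k\le2(p/m)^{k/2}$, we have $n>p^\eta$. Let $\ell\in\{1,k\}$ maximize $\nu^\ell$. Set
$$N=\lfloor np^{-\eta}\rfloor,\qquad \sigma=\min\{1,Np^{-\ell\eta}\nu^\ell/n_0\},$$
and define $\lambda>0$ by $N(r\lambda)^\ell=n_0\sigma$. Then
$$s\ge1,\qquad N\le p^{-\eta}\sqrt s,\qquad \lambda\le p^{-\eta}\sqrt{p/s}.\tag{5}$$

In both cases, using $p\psi_k\ge p^\gamma$ for the second assertion,
$$\sigma\gtrsim\min\{1,p^{\eta-\gamma}\psi_k\},\qquad p\sigma\to\infty.\tag{6}$$

Fix distinct numbers $c_1(0),\dots,c_R(0)$ in $(0,K-1)$. The Jacobian of their first $R$ power sums is a nonsingular scaled Vandermonde matrix. The inverse function theorem gives a constant $t_0>0$ and paths $c_b(t)$, $0\le t\le t_0$, with
$$\sum_bc_b(t)^j=\sum_bc_b(0)^j+\sigma t\,\mathbf 1\{j=\ell\},\qquad j=1,\dots,R.\tag{7}$$
These paths have bounded derivatives and stay in a fixed compact subset of $(0,K-1)$.

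Lemma 3 will provide a constant $J$ and a path $x(t)\in(0,1)^{J\times J}$. Divide the $p$ coordinates into:

- $R$ *moving blocks* of size $n_0$;
- $J$ *shift blocks* of size $N$;
- the remaining *reference coordinates*.

Since $JN\le\min\{d,p/3\}$, there are at least $p/3$ reference coordinates. Let $\Lambda_t$ be diagonal, with entries $1+c_b(t)$ on moving block $b$ and entries 1 elsewhere.

Give the observations $a=1,\dots,m$ independent labels $z_a$. With probability $1-r$ the label is 0. Otherwise it is a pair $(i_a,w_a)$, uniform on $\{1,\dots,J\}\times[0,1]$. Define
$$f_b(0)=0,\qquad f_b(i,w)=w\,x_{ib}(t),\qquad F_b=\operatorname{diag}\big(f_b(z_1),\dots,f_b(z_m)\big).$$

Row $a$ of a matrix $\tilde X$ is the sum of an $N_p(0,\Lambda_t)$ vector and an independent shift. Given $z_a$, the shift has independent $N(0,\lambda f_b(z_a))$ entries in shift block $b$, and it vanishes outside the shift blocks. The data matrix is $X=\tilde XO'$, where $O$ is an independent Haar orthogonal matrix.

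Given $O$, this is a model in $\mathcal M(r,d)$ with $\Sigma=O\Lambda_tO'$. Indeed, $D\succeq I$ and $\|\rho\|\le\|\Sigma\|\le K$. Condition (2) holds because $JN\lambda\le Jp^{1/2-2\eta}$.

**Lemma 1.** *There are numbers $\Theta(t)$ such that $\mathrm E|\theta_k-\Theta(t)|\lesssim1/p$ under the prior at time $t$, and $|\Theta(t_0)-\Theta(0)|\gtrsim\sigma$.*

**Proof.** Put $a_j=p^{-1}\operatorname{tr}\Lambda_t^j$ and $\Theta=a_k/a_1^k$. The entries $\Sigma_{jj}$ and $(\Sigma^k)_{jj}$ are quadratic forms in a uniform unit vector. They have means $a_1$ and $a_k$ and variances $O(1/p)$.

Let $e_j=a_1/\Sigma_{jj}-1$, so that $\mathrm E\|e\|_F^2\lesssim1$. Since $\sum_j(\Sigma_{jj}-a_1)=0$, we have $|\sum_je_j|\lesssim\|e\|_F^2$. Hence (4) gives
$$a_1^k\operatorname{tr}\rho^k=pa_k+k\sum_je_j\{(\Sigma^k)_{jj}-a_k\}+O(\|e\|_F^2).$$
The first assertion follows from the Cauchy–Schwarz inequality.

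Let a dot denote differentiation in $t$. If $\ell=k$, then $\dot a_1=0$ and $\dot a_k=n_0\sigma/p$. If $\ell=1$, then $\dot a_k=k\dot a_1=kn_0\sigma/p$, so
$$\frac{d}{dt}\log\Theta=\frac{kn_0\sigma}p\Big(\frac1{a_k}-\frac1{a_1}\Big).$$
The difference $a_k-a_1$ is bounded below by a positive constant. The second assertion follows in both cases. ∎

### A.2 The distribution of the Gram matrix

Given $W=\tilde X\tilde X'$, the distribution of $X$ does not depend on $t$. It therefore suffices to compare the distributions of $W$ at $t=0$ and $t=t_0$.

For a real symmetric $m\times m$ matrix $\Xi$, write
$$\phi=\mathrm E\{\exp(\mathrm i\operatorname{tr}\Xi W)\mid z\},\qquad S=2\mathrm i\Xi.$$
Given $z$, the columns of $\tilde X$ are independent. Each is $N_m(0,I+E)$, with $E$ equal to $0$, $c_bI$ or $\lambda F_b$, and contributes a factor $\det\{I-S(I+E)\}^{-1/2}$ to $\phi$. The logarithmic differential of this factor is $\frac12\operatorname{tr}(U_E\,dE)$, where
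$$U_E=\{I-S(I+E)\}^{-1}S.$$
The symmetric matrix $U=U_0$ depends on neither $z$ nor $t$. Iterating the resolvent identity $U_E=U+UEU_E$ gives
$$U_E=\sum_{j=1}^R(UE)^{j-1}U+(UE)^RU_E.\tag{8}$$

If a function of $\Xi$ is the Fourier transform of a finite signed measure, let $\|\cdot\|_{\mathrm{TV}}$ denote the total variation norm of that measure.

**Lemma 2.** *For fixed $e$, let $C(z)$ be a square-integrable real array indexed by $(a_1,b_1,\dots,a_e,b_e)\in\{1,\dots,m\}^{2e}$. Then*
$$\Big\|\mathrm E\Big[\phi\sum C(z)\prod_{l=1}^eU_{a_lb_l}\Big]\Big\|_{\mathrm{TV}}\lesssim p^{-e/2}\Big(\mathrm E\sum C(z)^2\Big)^{1/2},$$
*with a constant depending on $e$. If one factor $U$ is replaced by the matrix $U_E$ of a moving or shift block, the bound holds with an extra factor $\sqrt p$.*

**Proof.** For a column $y\sim N_m(0,\Gamma)$ with $\Gamma=I+E$, put $M=\Gamma^{-1}yy'\Gamma^{-1}-\Gamma^{-1}$. Gaussian integration gives
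$$\mathrm E(Me^{\mathrm iy'\Xi y})=\{\Gamma^{-1}(\Gamma^{-1}-S)^{-1}\Gamma^{-1}-\Gamma^{-1}\}\,\mathrm Ee^{\mathrm iy'\Xi y}=U_E\,\mathrm Ee^{\mathrm iy'\Xi y}.$$
Viewed as a vector, $M$ has mean zero. Its covariance operator has norm at most 2, because $\Gamma\succeq I$.

Choose $e$ disjoint groups of $\lfloor p/(3e)\rfloor$ reference columns, and let $M_l$ be the average of $M$ over group $l$. Put $\xi=\sum C(z)\prod_l(M_l)_{a_lb_l}$. By conditional independence, the function in the lemma is the Fourier transform of the measure $\mathrm E(\xi\,\mathbf 1\{W\in\cdot\})$, whose norm is at most $(\mathrm E\xi^2)^{1/2}$.

Given $z$, the covariance operator of $M_1\otimes\dots\otimes M_e$ is the tensor product of the individual covariance operators. Its norm is thus $O(p^{-e})$, which proves the bound. For the last assertion, replace one group by a single column of the relevant block. ∎

For a function of the labels, let $\partial_a$ be the derivative in $w_a$ when $z_a\ne0$, and zero otherwise. Define the polynomial in $U$
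$$\Psi=\sum_{j=1}^R\frac{N\lambda^j}{2j}\sum_b\operatorname{tr}(F_bU)^j+\frac{n_0\sigma t}{2\ell}\operatorname{tr}U^\ell.$$
By (7) and (8),
$$\dot\phi=(\dot\Psi+\varepsilon_*+\varepsilon_0)\phi,\qquad \partial_a\phi=(\partial_a\Psi+\varepsilon_a)\phi,\tag{9}$$
where
$$\begin{aligned}
\varepsilon_*&=\tfrac12n_0\sum_b\dot c_bc_b^R\operatorname{tr}(U^RU_{c_bI}),\\
\varepsilon_0&=\tfrac12N\lambda^{R+1}\sum_b\operatorname{tr}\{\dot F_b(UF_b)^RU_{\lambda F_b}\},\\
\varepsilon_a&=\tfrac12N\lambda^{R+1}\sum_b\partial_af_b(z_a)\,\{(UF_b)^RU_{\lambda F_b}\}_{aa}.
\end{aligned}$$
Lemma 2 gives
$$\|\mathrm E(\varepsilon_*\phi)\|_{\mathrm{TV}}\lesssim p^{3/2}(m/p)^{(R+1)/2}=o(1).\tag{10}$$
In Case 1 it also gives $\|\mathrm E(\dot\Psi\phi)\|_{\mathrm{TV}}\lesssim n_0\sigma(m/p)^{k/2}\le p^{-\eta}$. Thus, in that case,
$$\sup_{0\le t\le t_0}\|\mathrm E\dot\phi\|_{\mathrm{TV}}=o(1).\tag{11}$$
The next two subsections prove (11) in Case 2.

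### A.3 Choice of the shift distribution

Since $n_0\sigma=N(r\lambda)^\ell$, we can write
$$\Psi=\sum_{j=1}^R\frac{N\lambda^j}{2j}\sum_{a_1,\dots,a_j}\kappa_j(z_{a_1},\dots,z_{a_j})\,U_{a_1a_2}\cdots U_{a_ja_1},\tag{12}$$
$$\kappa_j(z_1,\dots,z_j)=\sum_b\prod_{l=1}^jf_b(z_l)+t\,r^\ell\,\mathbf 1\{j=\ell\}.$$

The next lemma adapts the idea of Erdős et al. (1979) that the densities of connected graphs can be varied independently.

**Lemma 3.** *There is a constant $J$ with the following property, after $t_0$ is reduced to a smaller positive constant if necessary. For every $r\in(0,1/2]$, there is a smooth path $x(t)\in(0,1)^{J\times J}$ with $\|\dot x\|\lesssim1$ such that the polynomials $\mathrm E\Psi^j$, $1\le j\le R$, do not depend on $t$.*

**Proof.** A *pattern* $H$ consists of a vertex set and between 1 and $R$ edges. Each edge is a nonempty multiset of at most $R$ vertices. Edges may be repeated, and every vertex lies in some edge. Write $v(H)$ and $e(H)$ for the numbers of vertices and edges. Give the vertices independent labels, and set
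$$\mathcal D_H=\mathrm E\prod_{e\in H}\kappa_{|e|}(z_e).$$
By (12), every coefficient of $\mathrm E\Psi^j$ is a linear combination of the $\mathcal D_H$, with weights free of $t$. Also, $\mathcal D_H$ factorizes over connected components. It suffices to keep $\mathcal D_H$ constant for $H$ in the finite set $\mathcal H$ of isomorphism classes of connected patterns.

Let $T_H(x)$ be the value of $\mathcal D_H$ when the term $tr^\ell$ is dropped and every label is conditioned to be nonzero. Integrating over the variables $w$ shows that $T_H$ is a positive constant multiple of
$$g_H(x)=\sum_{\alpha,\beta}\ \prod_{e\in H}\prod_{v\in e}x_{\alpha(v)\beta(e)}.$$
Here $\alpha$ maps vertices to rows of $x$, $\beta$ maps edges to columns of $x$, and the inner product counts multiplicity.

Now expand the product defining $\mathcal D_H$. Each edge contributing $tr^\ell$ contains at most $\ell$ vertices. Each vertex lying in one of the other edges must have a nonzero label, which contributes a factor $r$. Every term therefore contains at least $v(H)$ factors $r$, and
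$$r^{-v(H)}\mathcal D_H=T_H(x)+tP_H(x,t,r)\tag{13}$$
for a polynomial $P_H$.

We next find a point where $(g_H)_{H\in\mathcal H}$ has a surjective differential. On matrices of size $R^2\times R^2$, these polynomials are linearly independent. To see this, suppose there is a nontrivial relation, and choose $H$ in it with $v(H)+e(H)$ maximal. Injective maps $\alpha,\beta$ give a monomial of $g_H$ that involves $v(H)$ rows and $e(H)$ columns. If it occurs in $g_{H'}$ for some $H'$ in the relation, maximality forces the corresponding maps for $H'$ to be injective. Then $H'$ is isomorphic to $H$, so the monomial cannot cancel.

The $g_H$ vanish at zero, so no nontrivial combination of them is constant. Hence there are finitely many matrices with entries in $(0,1)$ at which the images of the differentials together span $\mathbb R^{\mathcal H}$. Arrange them as the blocks of a block diagonal matrix, and call its order $J$.

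For connected $H$, the value of $g_H$ on a block diagonal matrix is the sum of its values on the blocks. The differential is therefore surjective at this matrix. It remains so when the zero entries are replaced by small positive numbers. Call the resulting matrix $x^*$.

Let $\Phi(x,t,r)$ be the vector of right-hand sides of (13). On a fixed neighbourhood of $(x^*,0)$, and for all $r\in[0,1/2]$, the matrix $\partial_x\Phi$ is surjective and has a smooth, uniformly bounded pseudoinverse. The equation
$$\dot x=-(\partial_x\Phi)^+\partial_t\Phi,\qquad x(0)=x^*,$$
thus has a solution with bounded derivative on an interval that does not depend on $r$. Along this solution $\Phi$ is constant. ∎

### A.4 Repeated integration by parts

We use an iterated Stein-type identity, in the spirit of Barbour (1986). For a bounded function $A$ of the labels, let
$$\Delta_aA=\mathrm E(A\mid z_1,\dots,z_a)-\mathrm E(A\mid z_1,\dots,z_{a-1}).$$
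Set $\mathcal S_aA=0$ when $z_a=0$. When $z_a=(i_a,w_a)$, set
$$\mathcal S_aA=\int_{w_a}^1(\Delta_aA)(z_1,\dots,(i_a,w),\dots,z_m)\,dw.$$
By Jensen's inequality, $\mathcal S_a$ is a contraction in $L^2$. If $A$ depends only on the labels in a set of rows, so does $\mathcal S_aA$, and $\mathcal S_aA=0$ unless $a$ belongs to that set.

Suppose that $g$ is smooth in each $w_a$ and takes the same value at $w_a=0$ as at $z_a=0$. Then
$$\mathrm E(Ag)=\mathrm EA\,\mathrm Eg+\sum_a\mathrm E\{(\mathcal S_aA)\,\partial_ag\}.\tag{14}$$
Indeed, $A-\mathrm EA=\sum_a\Delta_aA$, and $\Delta_aA$ has mean zero in $z_a$. In $\mathrm E(g\Delta_aA)$ we may therefore replace $g$ by $g-g|_{z_a=0}$. Writing this difference as an integral of $\partial_ag$ and changing the order of integration proves (14).

Define polynomials in $U$ by
$$A_0=\dot\Psi,\qquad A_{j+1}=\sum_a(\mathcal S_aA_j)\,\partial_a\Psi.$$
For a real symmetric $U$ and a real number $u$, apply (14) $R$ times with $g=e^{u\Psi}$. This gives
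$$\mathrm E(\dot\Psi e^{u\Psi})=\Big(\sum_{j<R}u^j\,\mathrm EA_j\Big)\mathrm Ee^{u\Psi}+u^R\,\mathrm E(A_Re^{u\Psi}).$$
The coefficient of $u^j$ on the left is $\frac1{(j+1)!}\frac d{dt}\mathrm E\Psi^{j+1}$, which vanishes for $j<R$ by Lemma 3. Therefore $\mathrm EA_j=0$ for $j<R$. These are polynomial identities, so they also hold for complex $U$.

Now apply (14) $R$ times with $g=\phi$, and use (9). We obtain
$$\mathrm E\dot\phi=\mathrm E\{(\varepsilon_*+\varepsilon_0)\phi\}+\sum_{j<R}\mathrm E\Big\{\phi\sum_a(\mathcal S_aA_j)\varepsilon_a\Big\}+\mathrm E(A_R\phi).\tag{15}$$

To bound these expressions, call a polynomial a *$(j,e)$-term* if it has the form
$$N^{j+1}\lambda^e\sum_{\alpha:\mathcal V\to\{1,\dots,m\}}C_\alpha(z)\prod_{\{u,v\}\in\Gamma}U_{\alpha(u)\alpha(v)}.$$
Here $\Gamma$ is a connected multigraph, with loops allowed, that has $e\ge1$ edges and a vertex set $\mathcal V$ of size $e-j$. The real coefficient $C_\alpha$ must be bounded, depend only on the labels in $\alpha(\mathcal V)$, and satisfy
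$$\mathrm EC_\alpha^2\lesssim r^{|\alpha(\mathcal V)|}.\tag{16}$$

**Lemma 4.** *For $j\le R$, the polynomial $A_j$ is a sum of $O(1)$ $(j,e)$-terms with $e=O(1)$.*

**Proof.** For $j=0$, use (12). The part of $\dot\kappa_e$ that involves the $f_b$ is bounded and vanishes unless all its labels are nonzero. The constant $r^\ell$, present when $e=\ell$, also satisfies (16).

For the induction, we have
$$\partial_a\Psi=\frac N2\sum_{l=1}^R\lambda^l\sum_b\partial_af_b(z_a)\sum_{a_2,\dots,a_l}f_b(z_{a_2})\cdots f_b(z_{a_l})\,U_{aa_2}\cdots U_{a_la}.$$
Only $a\in\alpha(\mathcal V)$ contributes to $\sum_a(\mathcal S_aC_\alpha)\partial_a\Psi$. Rewrite this as a sum over $v\in\mathcal V$, with $a=\alpha(v)$ and weight $1/|\alpha^{-1}(a)|$.

Each summand attaches to $v$ a cycle with $l$ edges and $l-1$ new vertices, and supplies a factor $N\lambda^l$. The new coefficient is $\mathcal S_aC_\alpha$ times a bounded function that vanishes unless the labels at all new vertices are nonzero. Labels outside $\alpha(\mathcal V)$ are independent of $\mathcal S_aC_\alpha$, and $\mathcal S_a$ is a contraction. Thus (16) is preserved. ∎

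Since $s\ge1$, we have $\sum_\alpha r^{|\alpha(\mathcal V)|}\lesssim s^{|\mathcal V|}$. By Lemma 2 and (5), each $(j,e)$-term $A$ satisfies
$$\|\mathrm E(A\phi)\|_{\mathrm{TV}}\lesssim N^{j+1}\lambda^ep^{-e/2}s^{(e-j)/2}
=\sqrt s\,\Big(\frac N{\sqrt s}\Big)^{j+1}\Big(\lambda\sqrt{\frac sp}\Big)^e\le\sqrt s\,p^{-\eta(j+1+e)}.$$
The last expression in (15) therefore has norm $O(\sqrt s\,p^{-\eta R})$.

The proof of Lemma 4 also applies to $\varepsilon_0$ and to $\sum_a(\mathcal S_aA_j)\varepsilon_a$. It expresses each as a sum of $O(1)$ terms with $e\ge R+1$, in which one factor $U$ is replaced by some $U_{\lambda F_b}$. By the last part of Lemma 2, their contribution has norm $O(\sqrt{ps}\,p^{-\eta R})=O(1/p)$. Together with (10), this proves (11).

**Proof of Theorem 1.** Integrate (11) over $t$ and use the uniqueness of Fourier transforms. The distributions of $W$, and hence of $X$, at $t=0$ and $t=t_0$ are at total variation distance $o(1)$.

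By Lemma 1 and (6), $\theta_k$ lies within $o_P(\sigma)$ of $\Theta(0)$ under the first prior and of $\Theta(t_0)$ under the second. These two values differ by at least a constant multiple of $\sigma$. Suppose an estimator had error below a sufficiently small multiple of $\sigma$ with probability at least $2/3$ in every model. Choosing the value nearer to the estimate would give a test whose two error probabilities sum to at most $2/3+o(1)$. This is impossible, since that sum is at least $1-o(1)$. The theorem now follows from (6). ∎

## Appendix B

This appendix proves Theorem 2, with $\eta=\gamma/(3k)$. Replacing $r$ by $\max\{r,1/m\}$ changes $\psi_k$ by at most a factor of 3. We may thus assume $1\le s\le p$, so that $n\ge1$ and $1/p\le r\le\nu$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $o(p^{-A})$ for every $A$, uniformly over the models. We use two standard inequalities.

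* **Hanson–Wright** (Rudelson and Vershynin, 2013). For a standard normal vector $g$, a symmetric matrix $\Gamma$ and $x>0$,
$$\Pr\{|g'\Gamma g-\operatorname{tr}\Gamma|>C(\|\Gamma\|_F\sqrt x+\|\Gamma\|x)\}\le2e^{-x},$$
where $C$ is an absolute constant.
* **Matrix Bernstein** (Tropp, 2012). For independent centred symmetric $p\times p$ matrices with $\|M_i\|\le a$ and $\|\sum\mathrm EM_i^2\|\le v$,
$$\Pr\Big(\Big\|\sum M_i\Big\|\ge u\Big)\le2p\exp\{-u^2/(2v+2au/3)\}.$$

### B.1 Scaling and the norm test

Each difference in Step 1 has the form $y=\delta+Z$, with $Z\sim N_p(0,\Sigma)$ independent of $\delta$. The shift lies in the original subspace, and $\Pr(\delta\ne0)\le\min\{2r,3/4\}$. We have $q\asymp m$ and $2rq\le s$. By the binomial tail bound, each batch contains at most $\bar s$ nonzero shifts w.o.p.

Write $\sigma_j^2=\Sigma_{jj}$. A shift cannot increase the probability that a centred normal variable lies in a symmetric interval. Hence
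$$\Pr(|y_j|\le\sigma_j/8)<0.1,\qquad \Pr(|y_j|\le\sigma_j)>0.17.$$
By Hoeffding's inequality, all quantiles in Step 2 lie in $[\sigma_j/8,\sigma_j]$ w.o.p. We condition on such an outcome and use the rescaled variables from now on. The correlation matrix and the dimension of the shift subspace are unchanged, while
$$1\le\Sigma_{jj}\le64,\qquad\|\Sigma\|\le64K.$$

Every later observation satisfies $|\|Z\|^2-\operatorname{tr}\Sigma|\le L\sqrt p$ and $|\delta'Z|\le L\|\delta\|$ w.o.p. It then satisfies
$$\tfrac12\|\delta\|^2-2L\sqrt p\le\|y\|^2-\operatorname{tr}\Sigma\le2\|\delta\|^2+2L\sqrt p.$$
More than one eighth of the second batch is unshifted w.o.p., so $|\hat\tau-\operatorname{tr}\Sigma|\le2L\sqrt p$. We condition on such a value of $\hat\tau$. W.o.p., the norm test then accepts every observation with $\|\delta\|^2\le\sqrt p$ and rejects every observation with $\|\delta\|^2>b$, where $b=18L\sqrt p$. An unshifted observation also passes all projection tests from earlier batches w.o.p.

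For the analysis, define an ideal weight $\omega_t(\delta,Z)\in\{0,1\}$ as follows:

- if $\delta=0$, then $\omega_t=1$;
- if $0<\|\delta\|^2\le\sqrt p$, then $\omega_t$ indicates passing the first $t$ projection tests;
- if $\sqrt p<\|\delta\|^2\le b$, then $\omega_t$ indicates passing those tests and the norm test;
- if $\|\delta\|^2>b$, then $\omega_t=0$.

On each new batch, the ideal weights agree with the algorithm's decisions w.o.p.

Let $A_t=\mathrm E(\omega_t\delta\delta')$, where the expectation is over a new observation and the tests are held fixed. These matrices decrease with $t$, have rank at most $d$, and satisfy $\operatorname{tr}A_t\le2rb$. Let $N_t$ be the number of eigenvalues of $qA_t$ above $h_t$. Since $\operatorname{tr}(qA_0)\le sb\le\sqrt s\,h_0$, we have $N_t\le N_0\le n$.

### B.2 The projection tests

**Lemma 5.** *W.o.p., Step 4 can be carried out in every round, and*
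$$\operatorname{rank}Q_t\le N_{t-1},\qquad N_t\le p^{-\eta/2}N_{t-1}.$$

**Proof.** Condition on the earlier batches, and write $A=A_{t-1}$. Decompose $Y=\Delta+\mathbf Z$ into its shift and noise parts, with rejected rows set to zero. Put $B=\Delta\Delta'$ and $x=\bar sL^2$.

*Concentration.* Let $\mathbf Z_0$ be the noise matrix before any rows are set to zero, and let $C$ be a matrix independent of it. W.o.p., all unit vectors $v$ with at most $2\bar s$ nonzero entries satisfy
$$\big|\|C'\mathbf Z_0'v\|^2-\operatorname{tr}(C'\Sigma C)\big|\lesssim\|C'\Sigma C\|_F\sqrt x+\|C\|^2x.\tag{17}$$
This follows from the Hanson–Wright inequality, using $1/4$-nets on all supports, with at most $(9q)^{2\bar s}$ points in total. Setting rows to zero only restricts the support of $v$. Consequently,
$$\|C'\mathbf Z'v\|^2\lesssim\|C\|_F^2+x\|C\|^2.\tag{18}$$

Next, multiply the independent matrices $\omega_{t-1}\delta\delta'$ on both sides by $(qA+h_0I)^{-1/2}$. Each then has norm at most $b/h_0\le18Lp^{-\eta}$, and their expectations sum to at most $I$. The matrix Bernstein inequality gives, w.o.p.,
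$$\Delta'\Delta\preceq2qA+h_0I,\qquad qA\preceq2\Delta'\Delta+h_0I.\tag{19}$$

*Feasibility.* Let $\Pi$ project onto the span of all shifts in the batch. It is independent of $\mathbf Z_0$ and has rank at most $\bar s$. For $v$ as above,
$$2|v'\Delta\mathbf Z'v|\le\tfrac12v'Bv+2\|\Pi\mathbf Z'v\|^2.$$
Use (17) with $C=I$, (18) with $C=\Pi$, and the bound on $\hat\tau$. They give
$$|v'(G-B)v|\le\tfrac12v'Bv+O(L^3\sqrt{sp}).$$
Thus $B$ satisfies (3), and Step 4 is feasible. Comparing $B$ with any feasible $\hat B$ on the union of their supports yields
$$\hat B\preceq3B+4h_0I,\qquad B\preceq3\hat B+4h_0I.\tag{20}$$

*The rank bound.* By (20), $v'Bv\ge Lh_{t-1}/4$ for unit vectors in the range of $P$. The matrices $B$ and $\Delta'\Delta$ have the same nonzero eigenvalues. By (19), at least $\operatorname{rank}P$ eigenvalues of $qA$ exceed $h_{t-1}$. Hence $\operatorname{rank}Q_t\le\operatorname{rank}P\le N_{t-1}$.

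*The decrease in $N_t$.* By (20), $\|(I-P)B(I-P)\|\le4Lh_{t-1}$. Together with (19), this gives
$$qA_t\preceq qA\preceq2\Delta'P\Delta+(9h_t/L)I.$$
Let $u$ be a unit eigenvector of $qA_t$ with eigenvalue $\lambda>h_t$. Recall that $yy'\preceq CC'$ implies $y=Ca$ for some $\|a\|\le1$. It follows that
$$\sqrt\lambda\,u=\sqrt2\,\Delta'Pa+e,\qquad\|a\|\le1,\qquad\|e\|^2\le9\lambda/L.$$
The vector
$$y=\sqrt2\,Y'Pa=\sqrt\lambda\,u-e+\sqrt2\,\mathbf Z'Pa$$
lies in the range of $Q_t$. Since $Pa$ has at most $\bar s$ nonzero entries, (18) gives $\|y\|^2\lesssim\lambda+pL^3$.

The vector $u$ depends on the current batch. To bound $u'\mathbf Z'Pa$, we use the matrix $F=qA(qA+h_0I)^{-1}$, which does not. It satisfies $\|F\|\le1$ and $\operatorname{tr}F\le\sqrt s$. Since $\lambda uu'\preceq qA$, the vector $u$ lies in the range of $F$, and $u'F^+u\le1+h_0/\lambda\le2$. By (18) with $C=F^{1/2}$,
$$|u'\mathbf Z'Pa|^2\le2\|F^{1/2}\mathbf Z'Pa\|^2\lesssim sL^3=o(\lambda).$$
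Therefore $u'y\ge\sqrt\lambda/2$, and
$$\|Q_tu\|^2\ge\frac{(u'y)^2}{\|y\|^2}\gtrsim\min\Big\{1,\frac\lambda{pL^3}\Big\}.$$
Summing over the $N_t$ eigenvectors, and using $h_t\ge p^\eta\sqrt{sp}$, gives
$$\operatorname{tr}(Q_tA_t)\gtrsim N_t\,\frac{h_t}q\min\Big\{1,\frac{h_t}{pL^3}\Big\}\gtrsim N_t\,r\,p^\eta.$$

On the other hand, the new projection test ensures that
$$\omega_t\|Q_t\delta\|^2\le\mathbf 1\{\delta\ne0\}\big(2L^2\operatorname{rank}Q_t+2\|Q_tZ\|^2\big).$$
Taking expectations gives $\operatorname{tr}(Q_tA_t)\lesssim rL^2N_{t-1}$. Comparing the two bounds proves the lemma. ∎

Since $N_0\le p$ and $T>2/\eta$, Lemma 5 gives $N_T=0$. We also have $\operatorname{tr}A_T\le\min\{d\|A_T\|,2rb\}$ and $r\sqrt p=\sqrt s\,\nu$. Hence, w.o.p.,
$$\|A_T\|\lesssim p^\eta L^{2T}\nu,\qquad\operatorname{tr}A_T\lesssim p^\eta L^{2T}n\nu,\qquad\sum_t\operatorname{rank}Q_t\lesssim n.\tag{21}$$

### B.3 The retained observations

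Condition on tests satisfying (21), and put $\omega=\omega_T$ and $g=p^{2\eta}$. Since $\mathrm E\omega\ge1/4$, each remaining batch contains enough retained observations w.o.p.

Imagine extending each such batch to an infinite independent sequence. Its first $\lfloor q/8\rfloor$ members with $\omega=1$ are independent draws from the law of $y$ given $\omega=1$. They coincide w.o.p. with the vectors used in Step 5, so we may analyse these draws instead. Let $M=\mathrm E(yy'\mid\omega=1)$.

**Lemma 6.** *There is a matrix $H\succeq0$ such that*
$$-H\preceq M-\Sigma\preceq H,\qquad\|H\|\le g\nu,\qquad\operatorname{tr}H\le gn\nu.$$

**Proof.** We have
$$(\mathrm E\omega)(M-\Sigma)=A_T+\mathrm E\{\omega(\delta Z'+Z\delta')\}+E_0,\qquad E_0=\mathrm E\{\omega(ZZ'-\Sigma)\}.$$

For the middle term, put $a=\mathrm E(\omega\mid\delta)$ and $v=\mathrm E(\omega Z\mid\delta)$. Then $\|v\|^2\le a\|\Sigma\|$, and when $a>0$,
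$$\pm(\delta v'+v\delta')\preceq a\delta\delta'+vv'/a.$$
Integrating over $\delta\ne0$ bounds the middle term in both directions by $A_T+A^*$, where $A^*\succeq0$ and $\operatorname{tr}A^*\lesssim r$.

Unshifted observations contribute nothing to $E_0$, so $\|E_0\|\lesssim r$. To bound its nuclear norm, we split the shifts into two ranges.

If $0<\|\delta\|^2\le\sqrt p$, write $Z=\Sigma^{1/2}Z_*$ with $Z_*$ standard normal. By (21), $\omega$ depends on $Z_*$ only through its projection onto a subspace of dimension $O(n)$. The matrix $\mathrm E\{\omega(Z_*Z_*'-I)\mid\delta\}$ is supported on that subspace and has norm at most 1. These shifts contribute $O(rn)$ to the nuclear norm.

The remaining event $\{\omega=1,\ \|\delta\|^2>\sqrt p\}$ has probability at most $\operatorname{tr}A_T/\sqrt p$. For symmetric $\Gamma$ with $\|\Gamma\|\le1$, the Hanson–Wright inequality shows that values of $|Z'\Gamma Z-\operatorname{tr}\Gamma\Sigma|$ above $L^2\sqrt p$ contribute at most $1/p$ to its expectation. By duality, this event contributes at most $L^2\operatorname{tr}A_T+1/p$ to the nuclear norm.

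Take $H=4\{2A_T+A^*+(E_0^2)^{1/2}\}$. The stated bounds follow from (21) and $1/p\le r\le\nu$. ∎

The law of a retained pair $(\delta,Z)$ has density at most 4 with respect to its original law, and it satisfies $\|\delta\|^2\le18L\sqrt p$. Let $y$ and $\tilde y$ be independent retained vectors. Expanding $y=\delta+Z$ and using Gaussian moment bounds gives, for any matrix $\Gamma$ and $j\le2k$,
$$\big(\mathrm E|y'\Gamma\tilde y|^j\big)^{1/j}\lesssim L\sqrt p\,\|\Gamma\|,\qquad\operatorname{Var}(y'\Gamma y)\lesssim L^2p\|\Gamma\|^2,\qquad\mathrm E\sum_iy_i^4\lesssim L^2p.\tag{22}$$

**Proof of Theorem 2.** We split $p(\hat\theta_k-\theta_k)$ into three parts. The matrix $V$ has norm at most 2 and is independent of $S_1,\dots,S_k$.

*Sampling error.* Given $V$, the statistic $p\hat\theta_k$ is a $k$-sample U-statistic with mean $\operatorname{tr}(VM)^k$. Condition its kernel on the vectors from $j$ of the $k$ samples. For $j=1$ the result is a quadratic form, and for $j\ge2$ it is a cyclic product of $j$ bilinear forms in distinct vectors. In each case the norms of the matrices involved have product $O(\|M\|^{k-j})$.

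By Lemma 6, $\|M\|\lesssim g\sqrt{p/m}$. The Hoeffding decomposition, Hölder's inequality and (22) give
$$\operatorname{Var}(p\hat\theta_k\mid V)\lesssim\sum_{j=1}^k\Big(\frac{L^2p}m\Big)^j\|M\|^{2(k-j)}\lesssim g^{2k}\Big(\frac pm\Big)^k.\tag{23}$$

*Bias from the retained outliers.* Let $M_u=\Sigma+u(M-\Sigma)$ for $0\le u\le1$. The derivative of $\operatorname{tr}(VM_u)^k$ is the trace of $M-\Sigma$ multiplied by the positive semidefinite matrix $k(VM_u)^{k-1}V$. Lemma 6 therefore gives
$$|\operatorname{tr}(VM)^k-\operatorname{tr}(V\Sigma)^k|\lesssim(1+\|H\|)^{k-1}\operatorname{tr}H\lesssim g^kn(\nu+\nu^k).\tag{24}$$

*Error from the estimated variances.* Put $\xi_j=(S_0)_{jj}/\Sigma_{jj}-1$ and $e_j=V_{jj}\Sigma_{jj}-1$. The truncation in Step 6 keeps $e_j$ bounded and is inactive when $|\xi_j|\le1/2$. Hence $|e_j|\lesssim|\xi_j|$ and $|e_j+\xi_j|\lesssim\xi_j^2$. By (4),
$$\operatorname{tr}(V\Sigma)^k-\operatorname{tr}\rho^k=-k\sum_j(\rho^k)_{jj}\,\xi_j+O(\|\xi\|^2).\tag{25}$$
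By Lemma 6 and (22), the linear term has mean $O(\operatorname{tr}H)$ and variance $O(L^2p/m)$. Moreover,
$$\mathrm E\|\xi\|^2\lesssim\|H\|\operatorname{tr}H+L^2p/m\le g^2n\nu^2+L^2p/m.$$
Since $k\ge2$, $m\le p$ and $\nu^2\le\nu+\nu^k$, the expected absolute value of (25) is $O(g^kp\psi_k)$.

Combining (23), (24) and (25), the estimator computed from the independent retained draws has expected absolute error
$$O(g^k\psi_k)=O(p^{2\gamma/3}\psi_k).$$
It coincides with the output of Algorithm 1 w.o.p. Markov's inequality completes the proof. ∎
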